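# On learning Decision Committees by least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision committee classifies an example by adding up the votes of the rules it satisfies. Nock and Gascuel proved that, for every constant $k$, committees whose rules test at most $k$ literals are strictly more expressive than $k$-decision lists and are *pac*-learnable. Their proof leaves the algorithmic work to Karmarkar's method for linear programming. We prove the same theorem without calling on any such method. The learner fits a regularized least-squares classifier, slightly lengthens one misclassified example, and starts again. Three elementary inequalities on the quadratic function being minimized show that it stops after polynomially many steps. There is no inner perceptron loop, no volume or barrier argument, and no rounding. The only result used without proof is that linear *equations* can be solved in polynomial time.

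## 1 Introduction

In a decision committee, each rule attaches a vote to a conjunction of literals, and the votes of the satisfied rules are summed. The main theorem of Nock and Gascuel [NG95, Proposition 1] concerns $k$-DC, the two-class committees whose conjunctions have length at most $k$. It states that this class properly contains the class $k$-DL of Rivest [Riv87], and that it is learnable in the sense of Valiant [Val84].

The comparison with $k$-DL takes a few lines. The difficulty is learnability, which requires finding a linear separator of a sample in polynomial time. The perceptron bound (Novikoff [Nov62]) does not give this, since the margin can be exponentially small (Håstad [Hås94]). Nock and Gascuel therefore invoke Karmarkar [Kar84], as in the standard treatment of halfspaces (Blumer *et al.* [BEHW89]). Written out in full, their proof includes the analysis of an interior-point method.

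More elementary solvers have appeared since. Most alternate between perceptron-like steps and rescaling steps (Betke [Bet04], Dunagan and Vempala [DV08], Chubanov [Chu15], Hoberg and Rothvoss [HR17], Dadush *et al.* [DVZ20]). The simplest complete argument we know, and the closest to ours, is Chubanov's as presented by Peña and Soheili [PS17]. We show that a single kind of step is enough, and that it can be analysed by completing a square.

Section §2 states the theorem and reduces it to linear separation, by classical arguments. Section §3 gives the separation algorithm and its analysis, which are the contribution of this paper. Section §4 compares the proof with earlier ones.

## 2 Definitions and theoretical results

### 2.1 Notations

Examples are points $e\in\{0,1\}^n$, and the classes are $+1$ and $-1$. A monomial is a conjunction of literals on distinct variables. We identify it with its $\{0,1\}$-valued truth function.

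- An element of $k$-DC consists of finitely many rules $(t_i,v_i)$ and a default class $D$. Each $t_i$ is a monomial of length $\le k$, and $v_i\in\mathbb R$. The class of $e$ is the sign of $V(e)=\sum_i v_it_i(e)$, or $D$ if $V(e)=0$.
- An element of $k$-DL is a sequence $(t_1,c_1),\dots,(t_l,c_l)$ of such monomials with classes $c_i$, followed by a default class. The class of $e$ is given by the first monomial it satisfies, or by the default if there is none.

We say that $k$-DC is *pac*-learnable if some algorithm does the following for every target $f\in k$-DC and every distribution on $\{0,1\}^n$. It receives $n,\varepsilon,\delta$ and independent examples labeled by $f$. It uses a number of bit operations polynomial in $n$, $1/\varepsilon$ and $1/\delta$. With probability $\ge1-\delta$, it outputs an element of $k$-DC whose error is $\le\varepsilon$. Nothing is assumed about the size or the margin of the target's votes.

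Let $d\le(2n)^k$ be the number of monomials of length between $1$ and $k$, and let $\phi(e)\in\{0,1\}^d$ list their values on $e$. Since $1=x_1+\bar x_1$, constants are linear forms in $\phi(e)$, and so is every $V(e)$. Norms are Euclidean.

### 2.2 $k$-DC is larger than $k$-DL, and can be learned

**Proposition 1** (Nock and Gascuel [NG95]) *Let $k>0$ be a constant. Then $k$-DL $\subseteq k$-DC, the inclusion is strict for every $n>2k$, and $k$-DC is pac-learnable.*

**Proof** *Inclusion.* Give the $i$-th monomial of a decision list the vote $c_i2^{-i}$, and keep the default class. The first satisfied rule outweighs all the later ones together, so the committee agrees with the list.

*Strictness.* The rules $(x_j,+1)$ and $(\bar x_j,-1)$, for $1\le j\le 2k+1$, compute the majority of $2k+1$ variables. A monomial of length $\le k$ leaves at least $k+1$ of these variables free. Setting the free ones all to $1$, or all to $0$, shows that it covers examples of both classes. Hence the first rule of any $k$-decision list makes a mistake, and so does a list having only a default class.

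*Integer votes.* We claim that for every $f\in k$-DC there is $z\in\mathbb Z^d$ with

$$|z_j|\le d!\ \text{ for all } j,\qquad f(e)\,\phi(e)\cdot z\ge1\ \text{ for all } e. \tag{1}$$

For small $\tau>0$, the quantity $V(e)+\tau D$ is nonzero and has sign $f(e)$ for every $e$. After scaling, it gives a real solution of the system $f(e)\,\phi(e)\cdot y\ge1$, $e\in\{0,1\}^n$. For each $j$, add to the system one of the inequalities $y_j\ge0$, $y_j\le0$ that this solution satisfies.

Take a solution $y$ with as many tight inequalities as possible. The tight rows span $\mathbb R^d$. Otherwise we could move along a line orthogonal to them until one more inequality became tight, because an orthant contains no line.

Thus $By=r$ for a nonsingular $d\times d$ matrix $B$ and a vector $r$, both with entries in $\{-1,0,1\}$. Put $z=|\det B|\,y$. By Cramer's rule, each $z_j$ is an integer of absolute value $\le d!$. Since $|\det B|\ge1$, this proves (1).

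*Learnability.* In (1), $z$ determines $f$. So $k$-DC contains at most $K=(2\,d!+1)^d$ functions. Draw

$$m=\left\lceil \varepsilon^{-1}\ln(K/\delta)\right\rceil$$

examples $e_1,\dots,e_m$, a polynomial number. The probability that some function of $k$-DC with error $>\varepsilon$ agrees with all of them is at most $K(1-\varepsilon)^m\le\delta$. It is therefore enough to find any committee consistent with the sample.

Put $a_i=f(e_i)\phi(e_i)$. By (1), Proposition 2 below applies with $W=d!$. It produces in polynomial time a rational vector $w$ with $a_i\cdot w>0$ for all $i$. The committee giving vote $w_j$ to the $j$-th monomial, with either default class, is in $k$-DC and is consistent with the sample. □

*Remark:* the first two steps are those of [NG95], up to the choice of the separating function. The bound on integer weights goes back to Muroga *et al.* [MTT61], and the counting argument is that of Blumer *et al.* [BEHW87].

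## 3 Learning by least squares: the Stretch algorithm

### 3.1 Stretching examples

The input consists of vectors $a_1,\dots,a_m\in\{-1,0,1\}^d$ and an integer $W\ge1$. Set

$$b=\lceil\log_2(4md^2W)\rceil,\qquad N=4mb,\qquad \eta=1/N .$$

The algorithm starts with $u_i=a_i/(2md)$ and repeats the following.

1. Compute the vector $w$ that minimizes
$$E(w)=\|w\|^2+\sum_{i=1}^m(1-u_i\cdot w)^2 .$$
2. If $u_i\cdot w>0$ for all $i$, return $w$. Otherwise choose any $j$ with $u_j\cdot w\le0$ and *stretch* $u_j$, that is, replace it by $(1+\eta)u_j$.

Each $u_i$ remains a positive multiple of $a_i$. A returned vector therefore satisfies $a_i\cdot w>0$ for all $i$.

### 3.2 Stretch stops in polynomial time

The minimum of $E$ starts close to $m$, and it must fall by a constant once some example has become very long. A stretch lengthens an example at rate $\eta$, but lowers the minimum by at most $\eta^2$. For small $\eta$, these facts rule out a long run.

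**Proposition 2** *Suppose that some $z\in[-W,W]^d$ satisfies $a_i\cdot z\ge1$ for all $i$. Then Stretch stops after fewer than $T=N^2/4$ stretches, and uses a number of bit operations polynomial in $m$, $d$ and $\log W$.*

**Proof** *The minimum starts high.* Initially $\|\sum_iu_i\|\le\frac12$. Since $(1-s)^2\ge1-2s$, every $w$ satisfies

$$E(w)\ \ge\ \|w\|^2+m-\|w\|\ \ge\ m-\tfrac14 . \tag{2}$$

*A stretch lowers it by at most $\eta^2$.* Let $w$ minimize $E$, let $u_j\cdot w\le0$, and let $E'$ be the function obtained by stretching $u_j$. Take any $h\in\mathbb R^d$. The gradient of $E$ vanishes at $w$, so

$$E(w+h)=E(w)+\|h\|^2+\sum_i(u_i\cdot h)^2\ \ge\ E(w)+(u_j\cdot h)^2 .$$

Put $s=u_j\cdot(w+h)$. Then $s\le u_j\cdot h$, and the stretch changes the value at $w+h$ by

$$(1-(1+\eta)s)^2-(1-s)^2=-2\eta s+(2\eta+\eta^2)s^2\ \ge\ -2\eta\,(u_j\cdot h) .$$

Adding the two lines gives

$$E'(w+h)\ \ge\ E(w)+(u_j\cdot h)^2-2\eta\,(u_j\cdot h)\ \ge\ E(w)-\eta^2 . \tag{3}$$

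*A long example forces it down.* Suppose that $T=mNb$ stretches have been made. By (2) and (3), the current function satisfies

$$\min E\ \ge\ m-\tfrac14-T\eta^2=m-\tfrac12 .$$

Some example has been stretched at least $Nb$ times, hence by a factor at least $(1+1/N)^{Nb}\ge2^b$. Consequently

$$M=\max_i\,u_i\cdot z\ \ge\ \frac{2^b}{2md}\ \ge\ 2dW\ \ge\ 2\|z\| .$$

The numbers $u_i\cdot z/M$ all lie in $(0,1]$, and one of them equals $1$. So

$$E(z/M)\ \le\ \tfrac14+(m-1)\ <\ m-\tfrac12 , \tag{4}$$

a contradiction.

*Size of the numbers.* At every moment, $u_i=(1+1/N)^{r_i}a_i/(2md)$ for some integer $0\le r_i<T$. All coordinates can thus be written over the common denominator $2mdN^T$, with numerators of absolute value at most $(N+1)^T$. These integers have polynomially many bits. Step 1 amounts to solving

$$\Big(I+\sum_iu_iu_i^{\mathsf T}\Big)w=\sum_iu_i ,$$

whose matrix is positive definite. A nonsingular rational system of linear equations can be solved exactly, by Gaussian elimination, in time polynomial in its binary length (Edmonds [Edm67]). At most $T$ such systems are solved, and $T$ is polynomial. □

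*Remark:* until it is returned, $w$ serves only to select an index. Its digits never enter the next iteration, which is why no rounding is needed.

## 4 Discussion

Some separation algorithm must appear in any proof of Proposition 1. Indeed, run a learner for 1-DC on the uniform distribution over $m$ linearly separable Boolean examples, with $\varepsilon<1/m$. With high probability it returns a separator for all of them (the argument of Pitt and Valiant [PV88]). Complete proofs should therefore be compared with their solvers included.

- Karmarkar's method [Kar84], used in [NG95], needs a reduction to normal form, projective transformations, a logarithmic potential and control of precision.
- The ellipsoid method (Khachiyan [Kha79]) needs a volume estimate and a rounding analysis. The algorithm of Chan-Hon-Tong [Cha22] needs the convergence theory of Newton's method and explicit control of the size of its iterates.
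- Rescaled perceptrons and their relatives [Bet04, DV08, HR17, DVZ20] need a convergence proof for their first-order steps. They also need a geometric proof that rescaling increases the volume or the width of a cone.
- Chubanov's method [Chu15, PS17] needs an inner loop with its own convergence bound. A lemma turns the failure of that loop into a bound on one coordinate of every normalized solution. A product of coordinates then bounds the number of rescalings.

Stretch has one loop and one update, and its progress is measured by the very function it minimizes. Inequalities (2), (3) and (4) are its whole convergence analysis.

Its ingredients have precedents. Rescaling one constraint and recomputing a projection is Chubanov's idea. Repeated least squares was used for linear separation by Ho and Kashyap [HK65], who adjust the target values instead of the examples. Regularized least squares driven by mistakes underlies the second-order perceptron of Cesa-Bianchi *et al.* [CCG05]. Multiplying the weight of misclassified examples is familiar from boosting (Freund and Schapire [FS97]). Using a mistake to discard a first-order term, and then opposing two bounds on one quantity, is the pattern of Novikoff's proof. To our knowledge, the update of Section §3 and its polynomial bound are new.

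The gain is in the proof and not in speed, since Stretch may solve up to $4m^2b^2$ linear systems. The hardness results of [NG95] are separate from Proposition 1 and are not treated here.
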